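# An Infeasible-Interior-Point Algorithm over Symmetric Cones with a Rank-Free Iteration Bound for Trace-Norm Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an infeasible-interior-point algorithm for linear programming over a symmetric cone of rank $r$. We assume that a complementary optimal pair exists and that a bound on its spectral norm is known. The algorithm solves one Newton system per iteration. After
$$\mathcal O\Big(\sqrt r\,\log\big(1+(r\varepsilon)^{-1/2}\big)\Big)$$
iterations, the complementarity gap, the objective error and the trace norm of the infeasibility are $\mathcal O(\varepsilon)$ relative to the size of the starting point. This bound is $\mathcal O(\varepsilon^{-1/2})$ whatever the rank, and it is never worse than $\mathcal O(\sqrt r\log(2/\varepsilon))$. For $\varepsilon=r^{-1/2}$ it equals $\mathcal O(r^{1/4})$, while the known bounds for self-dual embeddings and splitting methods are at least of order $\sqrt r$. The rank-free bound is proved for the trace norm only. If the residual vectors themselves must be multiplied by a factor of at most $\varepsilon$, the second phase of the algorithm alone needs $\mathcal O(\sqrt r\log(2/\varepsilon))$ iterations. Both results improve the bound $\mathcal O(r^{1.5}\log\varepsilon^{-1})$ of Liu, Shang and Han.

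**Keywords** symmetric cone; Euclidean Jordan algebra; infeasible-interior-point method; rank-free complexity; trace norm

**MR Subject Classification** 90C51; 90C05; 90C22; 90C25

## 1 Introduction

Linear programming over a symmetric cone $\mathcal K$, or $\mathcal K$-LP, contains linear, second-order cone and semidefinite programming. The theory of primal-dual interior-point methods (IPMs) for this class is due to Nesterov and Todd [18], and its Jordan-algebraic form to Faybusovich [8] and Schmieta and Alizadeh [22]. Rangarajan [21] analysed an infeasible IPM (IIPM) and obtained $\mathcal O(r^2\log\varepsilon^{-1})$ iterations with the Nesterov–Todd (NT) direction, where $r$ is the rank of $\mathcal K$.

Liu, Shang and Han [14] used the wide neighbourhood of Ai and Zhang [1] to prove the bound $\mathcal O(\kappa r^{1.5}\log\varepsilon^{-1})$. Here $\kappa\ge1$ depends on the scaling and equals one for the NT direction. Their method starts from $x^0=s^0=\rho^0e$, where $\rho^0$ is at least a fixed fraction of the spectral norm of an optimal pair. It stops when the complementarity gap has fallen by the factor $\varepsilon$. Bounds linear in $r$ are given in [9,15]. With artificial variables, as in self-dual embeddings, an infeasible start costs $\mathcal O(\sqrt r\log\varepsilon^{-1})$ iterations [13,19,26]. For semidefinite programs with $m$ equations, Song and Zhang [23] recently replaced $\sqrt r$ by $\sqrt m$ up to logarithms, which helps when $m<r$.

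Bounds without the rank are known for splitting methods. Their Halpern-accelerated forms have KKT residual $\mathcal O(1/k)$ after $k$ steps [5,24], so they need $\mathcal O(\varepsilon^{-1})$ linear solves in the normalization above. Reweighting and ball acceleration improve the dependence on $\varepsilon$ for regression problems [3,6]. Those bounds contain the cube root of the dimension, or the power $2/3$ of a Euclidean radius, and here that radius is of order $\sqrt r\rho^0$.

In this paper we construct an IIPM whose gap, objective error and trace-norm infeasibility decay like $1/k^2$, with absolute constants, on every symmetric cone. It starts from $\rho^0e$, with $\rho^0$ at least 60 times the spectral norm of a complementary optimal pair. When the accuracy reaches $1/r$, it switches to NT steps. The total number of iterations is
$$\mathcal O(\varepsilon^{-1/2})\quad\text{if }\varepsilon\ge 1/r,\qquad\qquad \mathcal O\Big(\sqrt r\,\big(1+\log\tfrac1{r\varepsilon}\big)\Big)\quad\text{if }\varepsilon<1/r$$
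(Theorem 5.1). The bound is of smaller order than both $\sqrt r$ and $\varepsilon^{-1}$ throughout the range $1/r\ll\varepsilon\ll1$. To our knowledge no such bound was known for general $\mathcal K$-LP, even for the nonnegative orthant.

The algorithm differs from that of [14], and so does its control of infeasibility. In [14] the residual vectors stay proportional to the initial ones. Theorem 5.1 bounds the distance to the linear constraints in the trace norm, which is a weaker conclusion. Its estimates of the gap and of the optimal value are of the usual kind. For proportional residuals, Theorem 5.2 gives $\mathcal O(\sqrt r\log(2/\varepsilon))$ iterations under the hypothesis of [14]. That order is already known through embeddings, so the main contribution is Theorem 5.1.

Our first phase never shortens a step. It shifts the coefficients of the Newton system by $\sqrt\mu e$ and returns to exact centrality after each step. The error made in returning is added to the infeasibility, and an energy inequality shows that its trace norm is affordable.

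Several ingredients have precedents. Perturbing a few troublesome coordinates in order to take longer steps is an idea of Mądry [17] for network flows. The closest earlier result we know is that of Liu and Sidford [16]. On unit-capacity graphs with $M$ edges, they reach additive error about $M^{1/3}$ in about $M^{1/3}$ steps, which is one point of the trade-off $M/k^2$. They use the graph structure, and each step solves a mixed $\ell_2$–$\ell_p$ problem. Exactly central iterates occur in Permenter's geodesic method [20]. We restore centrality by the Chen–Harker–Kanzow–Smale map [4,12], which Jiang, Kyng and Zöcklein [11] recently used in a long-step method for linear programming. The direction of our second phase is Darvay's, in the symmetric-cone form of [25].

Section 2 collects facts on Jordan algebras and proves four inequalities. Section 3 fixes the problem and the measures of accuracy. Section 4 describes the directions and the algorithm. Section 5 contains the complexity analysis, and Section 6 compares the bounds.

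## 2 Euclidean Jordan Algebras and Symmetric Cones

Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra with rank $r$, identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. Write $L_ax=a\circ x$ and $Q_a=2L_a^2-L_{a^2}$. Functions of an element are defined through its spectral decomposition. In particular, $u^+$ is the positive part and $|u|=u^++(-u)^+$.

The trace, Frobenius and spectral norms are
$$\|u\|_1=\sum_i|\lambda_i(u)|,\qquad \|u\|_F=\sqrt{\langle u,u\rangle},\qquad \|u\|_2=\max_i|\lambda_i(u)|.$$
The first and the last are dual to each other. For $a\succ0$ we also put
$$\|u\|_a^2=\langle u,L_au\rangle=\langle a,u^2\rangle,\qquad \|u\|_{a,*}^2=\langle u,L_a^{-1}u\rangle .$$

We use the following standard facts; see [7] unless another source is given.

**(J1)** Let $a=\sum a_ic_i$ be a spectral decomposition. Then $\mathcal J$ is the orthogonal sum of the Peirce spaces $\mathcal J_{ij}$, $i\le j$. On $\mathcal J_{ij}$, the operators $L_a$ and $Q_a$ are multiplication by $(a_i+a_j)/2$ and $a_ia_j$. We call these numbers the *multipliers*.

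**(J2)** We have $Q_a\mathcal K\subseteq\mathcal K$, $Q_{Q_au}=Q_aQ_uQ_a$ and $\det Q_au=(\det a)^2\det u$. For invertible $a$ and $u$, $(Q_au)^{-1}=Q_{a^{-1}}u^{-1}$. Inversion reverses the order on $\operatorname{int}\mathcal K$.

**(J3)** If $x\preceq s$, then $\lambda_i(x)\le\lambda_i(s)$ for the ordered eigenvalues. This is the min-max theorem of [10], applied in each simple component. In particular, ordered eigenvalues are Lipschitz functions.

**(J4)** On $\mathcal K$, the rank (the number of nonzero eigenvalues) is subadditive, and it is invariant under $Q_a$ for $a\succ0$.

To see (J4), recall that $Q_a$ permutes the extreme rays, which are spanned by the primitive idempotents. Hence $\det(z+tu)$ is affine in $t$ when $z\succ0$ and $u$ is extreme. If $u$ is a sum of $k$ extreme elements, then $\det(e+tu)$ has degree at most $k$, and this degree is the rank of $u$. So the rank is the least number of extreme summands.

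**(J5)** For $x,s\in\mathcal K$, let $\sigma_i(x,s)$ be the ordered square roots of the eigenvalues of $Q_{x^{1/2}}s$. They are symmetric in $x$ and $s$, and unchanged under $(x,s)\mapsto(Q_ax,Q_{a^{-1}}s)$ for $a\succ0$ [22, Proposition 21]. If $x,s\succ0$, there is a unique $w\succ0$ with $Q_ws=x$, the *NT point* [18]. The *scaled point* $v=Q_{w^{-1/2}}x=Q_{w^{1/2}}s$ has eigenvalues $\sigma_i(x,s)$.

For all $a,u\in\mathcal J$,
$$\|Q_au\|_1\le\langle a^2,|u|\rangle,\qquad \|a\circ u\|_2\le\|a\|_2\|u\|_2. \tag{1}$$
For the first inequality, split $u$ into its positive and negative parts. For the second, normalize $a$ and $u$ and use $4a\circ u=(a+u)^2-(a-u)^2$.

**Lemma 2.1.** *If $a\succ0$ and $x\succeq a+u$, then $\operatorname{tr}(-x)^+\le\frac14\|u\|_{a,*}^2$.*

*Proof.* Let $j$ be the sum of the spectral idempotents of $x$ with negative eigenvalue. Since $j^2=j$,
$$\operatorname{tr}(-x)^+=-\langle x,j\rangle\le-\|j\|_a^2-\langle u,j\rangle\le-\|j\|_a^2+\|u\|_{a,*}\|j\|_a\le\tfrac14\|u\|_{a,*}^2.\qquad\square$$

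The next lemma is a Jordan form of the Corach–Porta–Recht inequality. Its proof uses the Fourier method of [2].

**Lemma 2.2.** *If $w\succ0$, then $2\|u\|_1\le\|Q_{w^{1/2}}u+Q_{w^{-1/2}}u\|_1$ for all $u\in\mathcal J$.*

*Proof.* Put $z=Q_{w^{1/2}}u+Q_{w^{-1/2}}u$ and $l=\log w$. The map $u\mapsto z$ has multipliers $2\cosh((l_i+l_j)/2)$. The formula
$$\frac1{\cosh(a/2)}=\int_{\mathbb R}\frac{\cos at}{\cosh\pi t}\,dt$$
and the addition rule for the cosine give
$$2u=\int_{\mathbb R}\big(Q_{\cos tl}\,z-Q_{\sin tl}\,z\big)\frac{dt}{\cosh\pi t}.$$
By (1), the bracket has trace norm at most $\langle\cos^2tl+\sin^2tl,|z|\rangle=\|z\|_1$. The weight has integral one. $\square$

For $x,s\in\mathcal K$ define
$$\psi(x,s)=\sum_i|1-\sigma_i(x,s)|,\qquad \mathcal W(x,s)=\tfrac12\Big(x-s+\big((x-s)^2+4e\big)^{1/2}\Big).$$
The element $w=\mathcal W(x,s)$ is the unique $w\succ0$ with $w-w^{-1}=x-s$. The cost of moving $(x,s)$ to $(w,w^{-1})$ can be bounded independently of the size of $x$ and $s$.

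**Lemma 2.3.** *Let $x,s\in\mathcal K$, $w=\mathcal W(x,s)$ and $\eta=w-x=w^{-1}-s$. Then $\|\eta\|_1\le\psi(x,s)$.*

*Proof.* By continuity we may assume $x,s\succ0$. Fix $\gamma>1$ and $0<\underline\sigma<\min\{1,\min_i\sigma_i(x,s)\}$. Consider the set
$$\Omega=\{u:\ x+u,\ s+u\in\mathcal K,\ \ \min_i\sigma_i(x+u,s+u)\ge\underline\sigma\}.$$
It is closed and contains $0$. By the determinant formula in (J2), $x+u$ and $s+u$ are interior for $u\in\Omega$. The coercive function
$$F(u)=\|u\|_1+\gamma\psi(x+u,s+u)$$
has a minimizer $u_0$ on $\Omega$. Let $w_0$ and $v$ be the NT point and the scaled point of $(x+u_0,s+u_0)$.

Suppose that $v\ne e$. Define $u_1$ by
$$Q_{w_0^{1/2}}u_1+Q_{w_0^{-1/2}}u_1=2(e-v).$$
Lemma 2.2 gives $\|u_1\|_1\le\|e-v\|_1$. After scaling by $w_0$, the pair belonging to $u_0+tu_1$ has the form $(v_t+ta,\ v_t-ta)$, where $v_t=v+t(e-v)$ and $a\in\mathcal J$ is fixed.

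Put $g_t=e-\frac t2L_v^{-1}a$. Since $Q_{e+u}=I+2L_u+Q_u$,
$$Q_{g_t}(v_t+ta)=v_t+\mathcal O(t^2),\qquad Q_{g_t^{-1}}(v_t-ta)=v_t+\mathcal O(t^2).$$
The $\sigma_i$ are locally Lipschitz at interior pairs. By (J5), their values at $u_0+tu_1$ are therefore $(1-t)\lambda_i(v)+t+\mathcal O(t^2)$. For small $t>0$ it follows that $u_0+tu_1\in\Omega$ and
$$F(u_0+tu_1)\le F(u_0)-t(\gamma-1)\|e-v\|_1+\mathcal O(t^2)<F(u_0).$$
This contradicts minimality.

Thus $v=e$, which means $(x+u_0,s+u_0)=(w_0,w_0^{-1})$. Uniqueness gives $w_0=w$ and $u_0=\eta$. Hence $\|\eta\|_1=F(u_0)\le F(0)=\gamma\psi(x,s)$, and we let $\gamma\downarrow1$. $\square$

**Lemma 2.4.** *Let $x,s\in\mathcal K$ and $d\in\mathcal J$ satisfy $x\succeq e+d$ and $s\succeq e-d$. Then*
$$\psi(x,s)\le\tfrac12\operatorname{tr}(x+s)-r+2\|d\|_F^2 .$$

*Proof.* Again we may assume $x,s\succ0$. With $w$ and $v$ as in (J5),
$$\operatorname{tr}(x+s)=\langle w+w^{-1},v\rangle\ge2\sum_i\sigma_i .$$
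Since $\psi=\sum(\sigma_i-1)+2\sum(1-\sigma_i)^+$, it suffices to prove $\sum(1-\sigma_i)^+\le\|d\|_F^2$.

Fix $t\in(0,1)$ and put
$$\theta=\sqrt{1-t^2},\qquad d_1=(d-\theta e)^+,\qquad d_2=(-d-\theta e)^+,\qquad d_0=d-d_1+d_2 .$$
Then $\|d_0\|_2\le\theta$ and $s+d_1\succeq e-d_0\succ0$. Consequently
$$x+d_2\succeq e+d_0\succeq t^2(e-d_0)^{-1}\succeq t^2(s+d_1)^{-1}.$$
Apply $Q_{s^{1/2}}$ and write $u=Q_{s^{-1/2}}d_1$. This gives
$$Q_{s^{1/2}}x-t^2e\succeq-\Big(Q_{s^{1/2}}d_2+t^2\big(e-(e+u)^{-1}\big)\Big).$$
By (J4), the bracket is an element of $\mathcal K$ of rank at most $\operatorname{rank}d_1+\operatorname{rank}d_2$. Now (J3) yields
$$\#\{i:\sigma_i<t\}\le\#\{i:\lambda_i(d)^2>1-t^2\}.$$
Integrating over $t\in(0,1)$, we obtain $\sum(1-\sigma_i)^+\le\sum\min\{1,\lambda_i(d)^2\}\le\|d\|_F^2$. $\square$

## 3 $\mathcal K$-LP Problems and Measures of Accuracy

Let $A:\mathcal J\to\mathbb R^m$ be linear and surjective. We consider the pair
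$$\text{(P)}\quad\min\{\langle c,x\rangle:\ Ax=b,\ x\in\mathcal K\},\qquad \text{(D)}\quad\max\{\langle b,y\rangle:\ A^*y+s=c,\ s\in\mathcal K\}.$$
Throughout, we assume that there are optimal solutions $x^*$ and $(y^*,s^*)$ with $\langle x^*,s^*\rangle=0$. Strict feasibility, which is assumed in [14], implies this but is not needed. Let $\mathrm{opt}$ be the common optimal value, and put
$$\rho^*=\max\{\|x^*\|_2,\|s^*\|_2\},\qquad B(x,s)=\langle s^*,x\rangle+\langle x^*,s\rangle .$$
The linear function $B$ is nonnegative on $\mathcal K\times\mathcal K$. It appears only in the analysis.

Call $(\bar x,y,\bar s)$ *affine feasible* if $A\bar x=b$ and $A^*y+\bar s=c$. For such a point, $\langle\bar x-x^*,\bar s-s^*\rangle=0$, and
$$\langle\bar x,\bar s\rangle=B(\bar x,\bar s),\qquad \langle c,\bar x\rangle-\mathrm{opt}=\langle s^*,\bar x\rangle,\qquad \mathrm{opt}-\langle b,y\rangle=\langle x^*,\bar s\rangle. \tag{2}$$

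The algorithm maintains an interior pair $(x,s)$ and an affine feasible point $(\bar x,y,\bar s)$. Its accuracy is measured by three quantities:

- the gap $\langle x,s\rangle$;
- the objective error of $\bar x$ and $y$;
- the infeasibility $\|x-\bar x\|_1+\|s-\bar s\|_1$.

The last is a backward error: $(x,y,s)$ is feasible for the data $b+A(x-\bar x)$ and $c+(s-\bar s)$. For the nonnegative orthant it is an $\ell_1$ error.

We start from $x^0=s^0=\rho^0e$. Dividing $b$ and $c$ by $\rho^0$, we assume in Sections 4 and 5.1 that $\rho^0=1$. The initial affine feasible point $(\bar x^0,y^0,\bar s^0)$ is the one that minimizes $\|\bar x^0\|_F$ and $\|\bar s^0\|_F$. Then $\bar x^0\in\operatorname{range}A^*$ and $\bar s^0\in\ker A$. Comparison with $x^*$ and $s^*$ gives
$$\langle\bar x^0,\bar s^0\rangle=0,\qquad \|\bar x^0\|_1\le r\rho^*,\qquad \|\bar s^0\|_1\le r\rho^*. \tag{3}$$

## 4 Search Directions and Algorithm Framework

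We write the barrier parameter as $\mu=\tau^2$. A prime denotes the value of a quantity at the next iterate.

**The regularized step.** In the first phase the iterates have the form $x=\tau w$ and $s=\tau w^{-1}$ with $w\succ0$, so that $x\circ s=\mu e$. We also keep an element $h\in\mathcal J$, which records the part of the infeasibility that is fed back into the Newton system. The parameters are fixed in advance:
$$\tau_k=\frac3{k+3},\qquad \alpha_k=\tau_{k+1},\qquad \delta_k=\frac2{k+3}.$$
They satisfy
$$\alpha_k(1-\delta_k)=(1-\alpha_k)\tau_k,\qquad 0<\delta_k\le\tfrac23. \tag{4}$$

Given $(w,h)$ and $\delta$, put $n=w+w^{-1}\succeq2e$ and solve
$$\begin{aligned}&A\hat x=b,\qquad A^*\hat y+\hat s=c,\\&(e+w^{-1})\circ\hat x+(e+w)\circ\hat s=2\delta e+(1-\delta)\,n\circ h .\end{aligned} \tag{5}$$
After multiplication by $\tau$, the left side of the last equation is $(s+\sqrt\mu e)\circ\hat x+(x+\sqrt\mu e)\circ\hat s$. The operator $G=L_{e+w^{-1}}^{-1}L_{e+w}$ is symmetric and positive definite by (J1). Hence (5) has a unique solution, obtained from one system with the matrix $AGA^*$.

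Next form
$$\begin{gathered}\hat h=L_n^{-1}(\hat x+\hat s),\qquad z=\hat h-(1-\delta)h,\\ \check x=(1-\delta)w+\hat x+z,\qquad \check s=(1-\delta)w^{-1}+\hat s+z .\end{gathered} \tag{6}$$
The pair $(\check x,\check s)$ may lie outside $\mathcal K\times\mathcal K$. For $a\succ0$ define
$$\mathcal P_a(u)=Q_{a^{-1/2}}\big((-Q_{a^{1/2}}u)^+\big).$$
Both $\mathcal P_a(u)$ and $u+\mathcal P_a(u)$ belong to $\mathcal K$. We restore the cone constraints and centrality by
$$p=\mathcal P_{e+w^{-1}}(\check x),\qquad q=\mathcal P_{e+w}(\check s),\qquad w'=\mathcal W(\check x+p,\ \check s+q). \tag{7}$$
Finally we clip $\hat h$:
$$f=Q_{n^{1/2}}\hat h,\qquad \bar f=f-(f-\tfrac16e)^++(-f-\tfrac16e)^+,\qquad h'=Q_{n^{-1/2}}\bar f. \tag{8}$$
Thus $\bar f$ is obtained by projecting the eigenvalues of $f$ onto $[-\frac16,\frac16]$.

**The NT step.** In the second phase, let $w$ and $v$ be the NT point and the scaled point of $(x,s)$. Put $\bar\alpha=1/(12\sqrt r)$. For $\alpha\in[0,\bar\alpha]$, set $\tau(\alpha)=(1-\alpha/4)\tau$ and consider
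$$\begin{aligned}&A\triangle x=\alpha(b-Ax),\qquad A^*\triangle y+\triangle s=\alpha(c-A^*y-s),\\&Q_{w^{-1/2}}\triangle x+Q_{w^{1/2}}\triangle s=2\big(\tau(\alpha)e-v\big).\end{aligned} \tag{9}$$
The solution is affine in $\alpha$, so one coefficient matrix and two right-hand sides determine it for all $\alpha$. The last equation defines an affine function $d(\alpha)$ by
$$Q_{w^{-1/2}}(x+\triangle x)=\tau(\alpha)e+d(\alpha),\qquad Q_{w^{1/2}}(s+\triangle s)=\tau(\alpha)e-d(\alpha). \tag{10}$$
We take the largest $\alpha\in[0,\bar\alpha]$ with $\|d(\alpha)\|_F\le\tau/4$. Lemma 5.7 shows that it is positive. The point
$$(\hat x,\hat y,\hat s)=(x,y,s)+\alpha^{-1}(\triangle x,\triangle y,\triangle s) \tag{11}$$
is then affine feasible.

In both phases the affine feasible point is updated by
$$(\bar x,y,\bar s):=(1-\alpha)(\bar x,y,\bar s)+\alpha(\hat x,\hat y,\hat s). \tag{12}$$

**Algorithm 4.1.** *Input: an accuracy $\varepsilon\in(0,1)$ and an integer $K\ge0$. Set $x=s=w=e$, $h=0$, $\tau=1$ and $k=0$. Take $(\bar x,y,\bar s)=(\bar x^0,y^0,\bar s^0)$.*

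**Step 1** If $k\ge K$ and $\|h\|_1\le17r\tau_k$, go to Step 4.

**Step 2** Solve (5) with $\delta=\delta_k$. Compute $w'$ and $h'$ from (6)–(8).

**Step 3** Apply (12) with $\alpha=\alpha_k$. Set $w:=w'$, $h:=h'$, $\tau:=\tau_{k+1}$, $x:=\tau w$, $s:=\tau w^{-1}$ and $k:=k+1$. Return to Step 1.

**Step 4** If $\tau^2\le\varepsilon$, stop.

**Step 5** Compute the NT step and its length $\alpha$. Apply (12) with the point (11). Set $x:=x+\triangle x$, $s:=s+\triangle s$ and $\tau:=\tau(\alpha)$. Return to Step 4.

Steps 1–3 form the first phase and Steps 4–5 the second. Each iteration uses one Newton matrix and a bounded number of spectral decompositions. As usual, we count iterations in exact arithmetic.

## 5 Analysis of the Iteration Complexity

We first prove an energy inequality for one regularized step. We then sum it, analyse the NT steps and combine the two phases.

### 5.1 Technical Lemmas

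In Lemmas 5.1–5.5, the elements $w\succ0$ and $h$ are arbitrary, $0<\delta\le2/3$, and the notation is that of (5)–(8). We put
$$n'=w'+(w')^{-1},\qquad g=\hat h-h',\qquad \eta=w'-\check x-p=(w')^{-1}-\check s-q .$$

**Lemma 5.1.** *There is $d\in\mathcal J$ with $\check x=Q_{w^{1/2}}(e+d)$ and $\check s=Q_{w^{-1/2}}(e-d)$. Moreover,*
$$\Delta:=\check x+\check s-n=(Q_{w^{1/2}}-Q_{w^{-1/2}})d=-\delta n+n\circ\hat h+2z, \tag{13}$$
$$\langle\hat x,\hat s\rangle+\tfrac12\|\hat h\|_n^2\le\tfrac12(1-\delta)^2\|h\|_n^2+r\delta^2-\|d\|_F^2-\tfrac12\|z\|_n^2. \tag{14}$$

*Proof.* Since $n\circ z=\hat x+\hat s-(1-\delta)n\circ h$, the last equation of (5) reads
$$w^{-1}\circ(\hat x+z)+w\circ(\hat s+z)=2\delta e .$$
By (J1), $L_{w^{-1}}=L_wQ_{w^{-1}}$, and the invertible operator $L_wQ_{w^{-1/2}}$ fixes $e$. Therefore
$$Q_{w^{-1/2}}(\hat x+z)+Q_{w^{1/2}}(\hat s+z)=2\delta e .$$
Write the two summands as $\delta e+d$ and $\delta e-d$. The formulas for $\check x$, $\check s$ and $\Delta$ now follow from (6).

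We also obtain
$$r\delta^2-\|d\|_F^2=\langle\hat x+z,\hat s+z\rangle=\langle\hat x,\hat s\rangle+\langle z,n\circ\hat h\rangle+\|z\|_F^2 .$$
Because $\hat h-z=(1-\delta)h$,
$$2\langle z,n\circ\hat h\rangle=\|\hat h\|_n^2+\|z\|_n^2-(1-\delta)^2\|h\|_n^2 .$$
Substituting and dropping $\|z\|_F^2$ gives (14). $\square$

**Lemma 5.2.** *We have $\|h'\|_2\le\frac1{12}$, $\ n\circ h'\succeq-\frac1{12}n$, and*
$$\|\hat h\|_n^2\ge\|h'\|_n^2+\|g\|_n^2+\tfrac13\|g\|_1 .$$

*Proof.* The first bound follows from $-\frac16n^{-1}\preceq h'\preceq\frac16n^{-1}$ and $n\succeq2e$.

By (J1),
$$Q_{n^{-1/2}}L_nQ_{n^{-1/2}}=L_{n^{-1}}. \tag{15}$$
Thus $Q_{n^{-1/2}}(n\circ h')=n^{-1}\circ\bar f$. This element has spectral norm at most $\frac1{12}$ by (1), which proves the second bound.

Identity (15) also gives $\|Q_{n^{-1/2}}u\|_n^2=\langle n^{-1},u^2\rangle$ for every $u$. Take the inner product of
$$f^2=\bar f^2+(f-\bar f)^2+\tfrac13|f-\bar f|$$
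with $n^{-1}$. By (1), $\langle n^{-1},|f-\bar f|\rangle\ge\|g\|_1$, and the last assertion follows. $\square$

All errors will be charged to $\|g\|_1$ and to the quantity
$$D=\|d\|_F^2+\tfrac12\|z\|_n^2+\tfrac12\|g\|_n^2 .$$
No smallness of $d$ is assumed in the next lemma. This is why the step length can be independent of $r$.

**Lemma 5.3.** $\ \|p+\eta\|_1+\|q+\eta\|_1\le20D$.

*Proof.* Put $a=e+w$ and $l=(w\circ a^{-1})^{1/2}$. By the definition of $p$,
$$\langle e+w^{-1},p\rangle=\operatorname{tr}\big(-Q_{a^{1/2}}(e+d)\big)^+. \tag{16}$$
The eigenvalues satisfy $a_ia_j=(w_iw_j-1)+(a_i+a_j)$. Comparing multipliers and using (13), we get
$$Q_{a^{1/2}}d=Q_l\Delta+2L_aQ_{a^{-1/2}}d .$$
Also by (13),
$$\Delta=-\delta n+n\circ h'+u,\qquad\text{where } u=n\circ g+2z .$$
Lemma 5.2 and $\delta\le2/3$ give $-\delta n+n\circ h'\succeq-\frac34n$. Furthermore $Q_ln=(e+w^2)\circ a^{-1}\preceq a$. Hence
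$$Q_{a^{1/2}}(e+d)\succeq\tfrac14a+Q_lu+2L_aQ_{a^{-1/2}}d. \tag{17}$$

We estimate the last two terms of (17). The inequality
$$w_iw_j(n_i+n_j)=(w_i+w_j)(1+w_iw_j)\le(a_i+a_j)a_ia_j$$
shows that $\|Q_lu\|_{a,*}\le\|u\|_{n,*}$. Since $n\succeq2e$, we have $\|u\|_{n,*}\le\|g\|_n+\|z\|_n$. The inequality $2(a_i+a_j)/(a_ia_j)\le4$ shows that $\|2L_aQ_{a^{-1/2}}d\|_{a,*}\le2\|d\|_F$.

Apply Lemma 2.1 to (17), with $a/4$ in place of $a$. By (16) and the Cauchy–Schwarz inequality,
$$\langle e+w^{-1},p\rangle\le\big(\|g\|_n+\|z\|_n+2\|d\|_F\big)^2\le8D .$$
Replacing $(w,d)$ by $(w^{-1},-d)$ leaves $n$ and $\Delta$ unchanged. The same argument therefore gives $\langle e+w,q\rangle\le8D$.

Finally, scale $(\check x+p,\check s+q)$ to the pair
$$\big(e+d+Q_{w^{-1/2}}p,\ \ e-d+Q_{w^{1/2}}q\big)\in\mathcal K\times\mathcal K .$$
Scaling preserves $\psi$, so Lemmas 2.3 and 2.4 yield
$$2\|\eta\|_1\le\langle w^{-1},p\rangle+\langle w,q\rangle+4\|d\|_F^2 .$$
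Adding $\operatorname{tr}(p+q)$, we obtain $\|p\|_1+\|q\|_1+2\|\eta\|_1\le16D+4D$. $\square$

**Lemma 5.4.** *We have*
$$\tfrac12\|h'\|_{n'}^2\le\tfrac12\|h'\|_n^2+\tfrac5{18}D+\tfrac1{12}r\delta^2,\qquad \|h'\|_1\le2\sqrt{rD}+\sqrt2\,r\delta .$$

*Proof.* The map $d\mapsto Q_{n^{-1/2}}\Delta$ has multipliers
$$\frac{w_iw_j-1}{\sqrt{(1+w_i^2)(1+w_j^2)}}\in[-1,1],$$
so $\|Q_{n^{-1/2}}\Delta\|_F\le\|d\|_F$. By (13) and (15),
$$n^{-1}\circ f=Q_{n^{-1/2}}\Delta+\delta e-2Q_{n^{-1/2}}z .$$
Hence
$$\|n^{-1}\circ f\|_F\le\|d\|_F+\delta\sqrt r+\tfrac1{\sqrt2}\|z\|_n\le\sqrt{2D}+\delta\sqrt r .$$

Put $\omega=\langle f^2,n^{-2}\rangle^{1/2}$. In the Peirce decomposition belonging to $n$, we have $L_{n^{-2}}\preceq2L_{n^{-1}}^2$. Therefore
$$\omega\le\sqrt2\,\|n^{-1}\circ f\|_F\le2\sqrt D+\delta\sqrt{2r}. \tag{18}$$
In the Peirce decomposition belonging to $f$, we have $Q_{\bar f}^2\preceq\frac1{36}L_{f^2}$ and $L_{|\bar f|}^2\preceq L_{f^2}$. Evaluating these quadratic forms at $n^{-1}$ gives
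$$\|Q_{\bar f}n^{-1}\|_F\le\omega/6,\qquad \big\||\bar f|\circ n^{-1}\big\|_F\le\omega. \tag{19}$$
By (1) and (19), $\|h'\|_1\le\langle n^{-1},|\bar f|\rangle\le\sqrt r\,\omega$. With (18), this is the second assertion.

For the first assertion, note that $n'-n=\Delta+(p+\eta)+(q+\eta)$. By (J2), $(h')^2=Q_{n^{-1/2}}Q_{\bar f}n^{-1}$. Using (18) and (19),
$$\tfrac12\langle(h')^2,\Delta\rangle\le\tfrac1{12}\omega\|d\|_F\le\tfrac16D+\tfrac16\delta\sqrt{rD/2}\le\tfrac5{24}D+\tfrac1{12}r\delta^2 .$$
By Lemmas 5.2 and 5.3, the other two terms contribute at most $\frac12\cdot\frac1{144}\cdot20D=\frac5{72}D$. Since $\frac5{24}+\frac5{72}=\frac5{18}$, the proof is complete. $\square$

**Lemma 5.5.** *There are $\xi,\zeta\in\mathcal J$ such that*
$$w'-h'=(1-\delta)(w-h)+\hat x+\xi,\qquad (w')^{-1}-h'=(1-\delta)(w^{-1}-h)+\hat s+\zeta, \tag{20}$$
*and*
$$\langle\hat x,\hat s\rangle+\tfrac12\|h'\|_{n'}^2+\tfrac1{30}\big(\|\xi\|_1+\|\zeta\|_1\big)\le\tfrac12(1-\delta)\|h\|_n^2+\tfrac{13}{12}r\delta^2-\tfrac1{18}D. \tag{21}$$

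*Proof.* Take $\xi=p+\eta+g$ and $\zeta=q+\eta+g$. Then (20) follows from (6). Lemma 5.3 gives
$$\|\xi\|_1+\|\zeta\|_1\le20D+2\|g\|_1 .$$
Inequality (14) and Lemmas 5.2 and 5.4 give
$$\langle\hat x,\hat s\rangle+\tfrac12\|h'\|_{n'}^2\le\tfrac12(1-\delta)^2\|h\|_n^2+\tfrac{13}{12}r\delta^2-\tfrac{13}{18}D-\tfrac16\|g\|_1 .$$
Add $\frac1{30}$ times the former inequality to the latter. $\square$

**Lemma 5.6.** *Suppose that $\rho^*\le1/60$. The first phase ends after at least $K$ and at most $2K+3$ iterations. At its end, $x\circ s=\tau^2e$ and*
$$B(x,s)\le3r\tau^2,\qquad \|x-\bar x\|_1+\|s-\bar s\|_1\le124\,r\tau^2 .$$

*Proof.* Consider the sequence obtained by repeating Steps 2 and 3 indefinitely. Define
$$R_k=\|x^k-\bar x^k-\tau_kh^k\|_1+\|s^k-\bar s^k-\tau_kh^k\|_1,$$
$$\Phi_k=B(\bar x^k,\bar s^k)+\tfrac12\tau_k\|h^k\|_{n^k}^2+\tfrac1{30}R_k .$$

We first bound $\Phi_k$ from below, omitting the index $k$. By (J1), $L_w^{-1}\preceq L_{w^{-1}}\preceq L_n$. Lemma 2.1 therefore gives
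$$\langle s^*,\tfrac12w-h\rangle\ge-\rho^*\operatorname{tr}(h-\tfrac12w)^+\ge-\tfrac12\rho^*\|h\|_n^2 .$$
The same bound holds for $\langle x^*,\frac12w^{-1}-h\rangle$. It follows that
$$B(\bar x,\bar s)\ge\tfrac12B(x,s)-\rho^*\tau\|h\|_n^2-\rho^*R .$$
Since $\rho^*\le1/60$,
$$\Phi_k\ge\tfrac12B(x^k,s^k)+\tfrac1{60}R_k\ge0. \tag{22}$$

Next we derive a recursion. Multiply (20) by $\alpha_k=\tau_{k+1}$, use (4), and subtract (12). This gives
$$R_{k+1}\le(1-\alpha_k)R_k+\alpha_k(\|\xi\|_1+\|\zeta\|_1).$$
By (2) and (12),
$$B(\bar x^{k+1},\bar s^{k+1})=(1-\alpha_k)B(\bar x^k,\bar s^k)+\alpha_k\langle\hat x,\hat s\rangle .$$
Multiplying (21) by $\alpha_k$ and using (4) again, we obtain
$$\Phi_{k+1}\le(1-\alpha_k)\Phi_k+\alpha_k\big(\tfrac{13}{12}r\delta_k^2-\tfrac1{18}D_k\big).$$
In terms of $\varphi_k=\Phi_k/(r\tau_k^2)$, this reads
$$\varphi_{k+1}\le\Big(1-\frac{k+5}{(k+3)^2}\Big)\varphi_k+\frac{k+4}{(k+3)^2}\Big(\frac{13}9-\frac{2D_k}{27r\delta_k^2}\Big). \tag{23}$$
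By (2) and (3), $\varphi_0\le(2+2\rho^*)/30<3/2$. Induction in (23) gives $\varphi_k\le3/2$ for all $k$. Then (22) yields
$$B(x^k,s^k)\le3r\tau_k^2,\qquad R_k\le90r\tau_k^2. \tag{24}$$

It remains to examine the test in Step 1. If $D_k>72r\delta_k^2$, then (23) gives $\varphi_{k+1}<\varphi_k-3/(k+3)$. This cannot hold for every $k=K,\dots,2K+2$, because the total decrease would exceed $3(K+3)/(2K+5)>3/2$.

So $D_k\le72r\delta_k^2$ for some $k$ in that range. Lemma 5.4 and $\delta_k\le\frac89\tau_{k+1}$ then give
$$\|h^{k+1}\|_1\le13\sqrt2\,r\delta_k\le17r\tau_{k+1}.$$
Thus the test succeeds by iteration $2K+3$. When it succeeds, (24) bounds the infeasibility by $R_k+2\tau_k\|h^k\|_1\le124r\tau_k^2$. $\square$

**Lemma 5.7.** *Let the second phase start from $x,s\succ0$ with $x\circ s=\tau_{\rm in}^2e$ and $B(x,s)\le\gamma r\tau_{\rm in}^2$, where $\tau_{\rm in}^2>\varepsilon$. Then it is well defined and stops after at most*
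$$4\gamma\sqrt r+3\big\lceil24\sqrt r\,\ln(\tau_{\rm in}^2/\varepsilon)\big\rceil$$
*iterations. Every iterate satisfies*
$$x,s\succ0,\qquad \langle x,s\rangle\le r\tau^2,\qquad B(x,s)\le\max\{\gamma,12\}\,r\tau^2 .$$
*Moreover, $(x-\bar x,s-\bar s)$ equals its value at the start of the phase times a factor $\nu\in[0,\tau^2/\tau_{\rm in}^2]$.*

*Proof.* We show by induction that $\|v-\tau e\|_F\le\tau/8$. This holds initially, since $v=\tau e$.

For $\alpha=0$, the directions $\triangle x$ and $\triangle s$ are orthogonal. Their scaled forms are $\tau e-v\pm d(0)$, so $\|d(0)\|_F=\|\tau e-v\|_F<\tau/4$. The chosen $\alpha$ is therefore positive.

Write $d=d(\alpha)$ and $\tau'=\tau(\alpha)\ge\frac{47}{48}\tau$. By (10), the new pair is interior, and its gap is $r\tau'^2-\|d\|_F^2$. Its scaled point has eigenvalues $(\tau'^2-\lambda_i(d)^2)^{1/2}$. Hence
$$\|v'-\tau'e\|_F\le\|d\|_F^2/\tau'\le\tau^2/(16\tau')\le\tau'/8,$$
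which completes the induction. The step multiplies $(x-\bar x,s-\bar s)$ by $1-\alpha\le\tau'^2/\tau^2$. This proves the assertion about $\nu$.

By (10) and (11), the scaled forms of $\alpha\hat x$ and $\alpha\hat s$ are $u+d$ and $u-d$, where
$$u=(1-\alpha)(\tau e-v)+\tfrac34\alpha\tau e,\qquad \|u\|_F\le\tfrac3{16}\tau .$$
Since $(x',s')=(1-\alpha)(x,s)+\alpha(\hat x,\hat s)$, identity (2) gives
$$B(x',s')=(1-\alpha)B(x,s)+\frac{\|u\|_F^2-\|d\|_F^2}{\alpha}.$$
Put $\chi=B(x,s)/\tau^2\ge0$. As $(1-\alpha)\tau^2/\tau'^2\le1-\alpha/2$, we obtain
$$\chi'\le\Big(1-\frac\alpha2\Big)\chi+\frac{9\tau^2/256-\|d\|_F^2}{\alpha\tau'^2}.$$

Call the step *full* if $\alpha=\bar\alpha$, and *short* otherwise. A short step has $\|d\|_F=\tau/4$. Consequently
$$\chi'\le\Big(1-\frac1{24\sqrt r}\Big)\chi+\frac{\sqrt r}2\quad\text{(full step)},\qquad \chi'\le\chi-\frac{\sqrt r}4\quad\text{(short step)}.$$
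Both inequalities preserve $\chi\le\max\{\gamma,12\}r$.

Since $\chi$ stays nonnegative, a run with $N$ full steps contains at most $4\gamma\sqrt r+2N$ short steps. Each full step multiplies $\tau^2$ by at most $\exp(-1/(24\sqrt r))$. Thus $N\le\lceil24\sqrt r\ln(\tau_{\rm in}^2/\varepsilon)\rceil$. $\square$

### 5.2 The Complexity Bound

We now return to the original scale. Algorithm 4.1 is applied to $b/\rho^0$ and $c/\rho^0$, and its output is multiplied by $\rho^0$.

**Theorem 5.1.** *Suppose that (P) and (D) have a complementary optimal pair of spectral norm $\rho^*$. Let $x^0=s^0=\rho^0e$ with $\rho^0>0$ and $\rho^0\ge60\rho^*$. Let $\varepsilon\in(0,1)$ and $K=\big\lceil3\sqrt{\min\{r,\varepsilon^{-1}\}}\,\big\rceil$. Then Algorithm 4.1 stops after at most*
$$6\varepsilon^{-1/2}+5\quad\text{iterations if }\varepsilon\ge1/r,$$
$$18\sqrt r+8+72\sqrt r\,\ln\frac1{r\varepsilon}\quad\text{iterations if }\varepsilon<1/r .$$
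*In both cases the number is $\mathcal O\big(\sqrt r\log(1+(r\varepsilon)^{-1/2})\big)$, and in particular $\mathcal O(\varepsilon^{-1/2})$, with absolute constants.*

*The output consists of $x,s\in\operatorname{int}\mathcal K$ and $(\bar x,y,\bar s)$ with $A\bar x=b$ and $A^*y+\bar s=c$, such that*
$$\begin{aligned}\langle x,s\rangle&\le\varepsilon\langle x^0,s^0\rangle,\\ |\langle c,\bar x\rangle-\mathrm{opt}|+|\langle b,y\rangle-\mathrm{opt}|&\le15\,\varepsilon\langle x^0,s^0\rangle,\\ \|x-\bar x\|_1+\|s-\bar s\|_1&\le124\,\varepsilon\|x^0\|_1 .\end{aligned}$$

*Proof.* Normalize so that $\rho^0=1$. By Lemma 5.6, the first phase takes at most
$$2K+3\le6\sqrt{\min\{r,\varepsilon^{-1}\}}+5$$
iterations. It ends with $\tau^2\le9/(K+3)^2<\max\{1/r,\varepsilon\}$.

If $\tau^2\le\varepsilon$ at that point, the algorithm stops. This is always so when $\varepsilon\ge1/r$. Otherwise Lemma 5.7 applies with $\gamma=3$ and $\tau_{\rm in}^2<1/r$. It adds at most $12\sqrt r+3+72\sqrt r\ln(1/(r\varepsilon))$ iterations.

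The combined form of the bound follows from $\ln(1+t)\ge t\ln2$ on $[0,1]$. It is $\mathcal O(\varepsilon^{-1/2})$ because $\ln(1+t)\le t$.

At termination $\tau^2\le\varepsilon$, and Lemmas 5.6 and 5.7 give
$$\langle x,s\rangle\le r\tau^2,\qquad B(x,s)\le12r\tau^2,\qquad \|x-\bar x\|_1+\|s-\bar s\|_1\le124r\tau^2 .$$
By (2), the sum of the two objective errors is at most
$$B(x,s)+\rho^*\big(\|x-\bar x\|_1+\|s-\bar s\|_1\big)\le\big(12+\tfrac{124}{60}\big)r\tau^2\le15r\tau^2 .$$
Finally, $\langle x^0,s^0\rangle=\|x^0\|_1=r$. $\square$

In [14] it is assumed that $\rho^0\ge\rho^*/\Psi$ for a constant $\Psi$, which we may take to be at least one. If $\Psi$ is known, multiply $\rho^0$ by $60\Psi$ and divide $\varepsilon$ by $(60\Psi)^2$. The conclusions then hold relative to the original starting point, with an iteration bound of the same order.

For some problems the trace-norm estimate yields an exactly feasible solution. The next corollary covers $\ell_1$ minimization and nuclear-norm minimization over symmetric matrices.

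**Corollary 5.1.** *Let $A_0:\mathcal J\to\mathbb R^m$ be linear and surjective. Suppose that $\min\{\|z\|_1:A_0z=b\}$ has a solution $z^*$ with $\|z^*\|_2\le\rho$, where $\rho>0$ is known. For $\varepsilon\in(0,1)$, Algorithm 4.1 finds in $\mathcal O(\varepsilon^{-1/2})$ iterations a point $z$ with*
$$A_0z=b,\qquad \|z\|_1\le\|z^*\|_1+\varepsilon r\rho .$$

*Proof.* Scale so that $\rho=1$. Take the cone $\mathcal K\times\mathcal K$, with $A(x_1,x_2)=A_0(x_1-x_2)$ and $c=(e,e)$. The primal problem is strictly feasible and has the solution $((z^*)^+,(-z^*)^+)$. Hence a complementary dual solution exists. It satisfies $s_1^*+s_2^*=2e$, so $\rho^*\le2$.

Apply Theorem 5.1 with $\rho^0=120$ and put $z=\bar x_1-\bar x_2$. Then $A_0z=b$, and
$$\|z\|_1\le\|\bar x\|_1\le\langle c,\bar x\rangle+2\|x-\bar x\|_1\le\|z^*\|_1+\mathcal O(\varepsilon r).$$
Replace $\varepsilon$ by a sufficiently small absolute multiple of it. $\square$

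### 5.3 Complexity for Proportional Residuals

With $K=0$ the first phase is skipped, and the residuals behave as in a classical IIPM.

**Theorem 5.2.** *Suppose that (P) and (D) have a complementary optimal pair of spectral norm $\rho^*$. Let $x^0=s^0=\rho^0e$ with $\rho^0>0$ and $\rho^0\ge\rho^*/\Psi$, where $\Psi>0$. With $K=0$, Algorithm 4.1 stops after at most*
$$8\Psi\sqrt r+3\big\lceil24\sqrt r\ln\varepsilon^{-1}\big\rceil$$
*iterations. Its output satisfies $x,s\succ0$ and $\langle x,s\rangle\le\varepsilon\langle x^0,s^0\rangle$. For some $\nu\in[0,\varepsilon]$,*
$$Ax-b=\nu(Ax^0-b),\qquad A^*y+s-c=\nu(A^*y^0+s^0-c).$$

*Proof.* After normalization, $B(e,e)=\operatorname{tr}(x^*+s^*)\le2\Psi r$. Apply Lemma 5.7 with $\gamma=2\Psi$ and $\tau_{\rm in}=1$. Then use $Ax-b=A(x-\bar x)$ and $A^*y+s-c=s-\bar s$. $\square$

## 6 Conclusions

Given a spectral bound on a complementary optimal pair, $\mathcal K$-LP can be solved to relative trace-norm accuracy $\varepsilon$ with $\mathcal O(\varepsilon^{-1/2})$ Newton systems, independently of the rank. The same algorithm converges linearly once the accuracy passes $1/r$. Table 1 compares the orders of the bounds for small $\varepsilon$, using the NT direction where there is a choice.

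**Table 1.** Iteration bounds from an infeasible start

| Method | Control of infeasibility | Bound | At $\varepsilon=r^{-1/2}$ |
|---|---|---|---|
| Rangarajan [21] | proportional | $r^2\log\varepsilon^{-1}$ | $r^2\log r$ |
| Liu, Shang and Han [14] | proportional | $r^{1.5}\log\varepsilon^{-1}$ | $r^{1.5}\log r$ |
| Liu, Yang and Liu [15] | proportional | $r\log\varepsilon^{-1}$ | $r\log r$ |
| Embeddings [19,26] | proportional | $\sqrt r\log\varepsilon^{-1}$ | $\sqrt r\log r$ |
| Halpern splitting [5,24] | Frobenius norm | $\varepsilon^{-1}$ | $\sqrt r$ |
| Theorem 5.2 | proportional | $\sqrt r\log\varepsilon^{-1}$ | $\sqrt r\log r$ |
| Theorem 5.1 | trace norm | $\sqrt r\log(1+(r\varepsilon)^{-1/2})$ | $r^{1/4}$ |

We do not prove that the exponent $1/2$ is optimal. The rank-free bound is not claimed for infeasibility measured in the Frobenius or spectral norm. For $\varepsilon\le r^{-2}$, Theorem 5.1 has the same order as the bound for embeddings. No attempt was made to optimize the constants.

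## References

[1] Ai, W., Zhang, S. An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM J. Optim.*, 16: 400–417 (2005)

[2] Bhatia, R., Parthasarathy, K.R. Positive definite functions and operator inequalities. *Bull. London Math. Soc.*, 32: 214–228 (2000)

[3] Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., Tian, K. Acceleration with a ball optimization oracle. *Advances in Neural Information Processing Systems*, 33 (2020)

[4] Chen, B., Harker, P.T. A non-interior-point continuation method for linear complementarity problems. *SIAM J. Matrix Anal. Appl.*, 14: 1168–1190 (1993)

[5] Chen, K., Sun, D., Yuan, Y., Zhang, G., Zhao, X. HPR-LP: An implementation of an HPR method for solving linear programming. arXiv:2408.12179 (2024)

[6] Ene, A., Vladu, A. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. *Proc. 36th International Conference on Machine Learning* (2019)

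[7] Faraut, J., Korányi, A. Analysis on Symmetric Cones. Oxford University Press, New York, 1994

[8] Faybusovich, L. Euclidean Jordan algebras and interior-point algorithms. *Positivity*, 1: 331–357 (1997)

[9] Gu, G., Zangiabadi, M., Roos, C. Full Nesterov-Todd step infeasible interior-point method for symmetric optimization. *Eur. J. Oper. Res.*, 214: 473–484 (2011)

[10] Hirzebruch, U. Der Min-Max-Satz von E. Fischer für formal-reelle Jordan-Algebren. *Math. Ann.*, 186: 65–69 (1970)

[11] Jiang, S., Kyng, R., Zöcklein, G. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403 (2026)

[12] Kanzow, C. Some noninterior continuation methods for linear complementarity problems. *SIAM J. Matrix Anal. Appl.*, 17: 851–868 (1996)

[13] Karimi, M., Tunçel, L. Primal-dual interior-point methods for domain-driven formulations. arXiv:1804.06925 (2018)

[14] Liu, C., Shang, Y., Han, P. A new infeasible-interior-point algorithm for linear programming over symmetric cones. *Acta Math. Appl. Sin. Engl. Ser.*, 33: 771–788 (2017)

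[15] Liu, H., Yang, X., Liu, C. A new wide neighborhood primal-dual infeasible-interior-point method for symmetric cone programming. *J. Optim. Theory Appl.*, 158: 796–815 (2013)

[16] Liu, Y.P., Sidford, A. Faster divergence maximization for faster maximum flow. arXiv:2003.08929 (2020)

[17] Mądry, A. Navigating central path with electrical flows: from flows to matchings, and back. *Proc. 54th IEEE Symposium on Foundations of Computer Science*, 253–262 (2013)

[18] Nesterov, Yu., Todd, M.J. Primal-dual interior-point methods for self-scaled cones. *SIAM J. Optim.*, 8: 324–364 (1998)

[19] Nesterov, Yu., Todd, M.J., Ye, Y. Infeasible-start primal-dual methods and infeasibility detectors for nonlinear programming problems. *Math. Program.*, 84: 227–267 (1999)

[20] Permenter, F. A geodesic interior-point method for linear optimization over symmetric cones. arXiv:2008.08047 (2020)

[21] Rangarajan, B.K. Polynomial convergence of infeasible-interior-point methods over symmetric cones. *SIAM J. Optim.*, 16: 1211–1229 (2006)

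[22] Schmieta, S.H., Alizadeh, F. Extension of primal-dual interior point algorithms to symmetric cones. *Math. Program.*, 96: 409–438 (2003)

[23] Song, Z., Zhang, R. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757 (2026)

[24] Tran-Dinh, Q., Luo, Y. Halpern-type accelerated and splitting algorithms for monotone inclusions. arXiv:2110.08150 (2021)

[25] Wang, G.Q., Bai, Y.Q. A new full Nesterov-Todd step primal-dual path-following interior-point algorithm for symmetric optimization. *J. Optim. Theory Appl.*, 154: 966–985 (2012)

[26] Ye, Y., Todd, M.J., Mizuno, S. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Math. Oper. Res.*, 19: 53–67 (1994)
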